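# What Is It Worth to Observe the Reward's Parents? Sharp Learning Times for Causal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a causal bandit learner gains from observing the parents of the reward. Each of $n$ binary parents follows its intervened variable with correlation $\rho$, and the mean reward is an arbitrary function of the parents with values in $[0,1]$. We show that minimax regret per round drops from $1-o(1)$ to $o(1)$ at a sharp exponential horizon, and we compute its exponent. With observed parents, the exponent is the Shannon capacity of an intervention. With hidden parents, it is an explicit elliptic integral, strictly between that capacity and $\log 2$ when $0<\rho<1$. For $\rho=0.6$, learning takes about $1.21^n$ rounds in the first case and $1.42^n$ in the second. The ratio of the exponents is unbounded as $\rho\to0$. A single formula also covers unequal correlations, any subset of observed parents, and observations made upstream of the parents.

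## 1 INTRODUCTION

In a causal bandit problem, an agent repeatedly intervenes on a system and collects a reward $Y$. Background knowledge tells it how interventions affect the parents of $Y$, but not how those parents affect $Y$.

Control over the parents is often imperfect. In the email campaign of Lu et al. (2020), a marketer selects a pool of emails, and the template and subject length then come out at random. Their simulations model this with parallel edges $X_i\to W_i\to Y$, where only the $X_i$ can be set.

Lu et al. (2020) propose two families of algorithms. C-UCB and C-TS use the realized parent values. CL-UCB and CL-TS receive these values but never use them. For an arbitrary reward function of $n$ binary parents, both families work with $2^n$ parameters. The authors also note that an observable d-separating set can replace unobservable parents, and a separator of $n$ bits again gives $2^n$ parameters.

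We ask whether these kinds of feedback really are equally good: *on this graph, how long does learning take with the parents observed, and how long with them hidden?*

### 1.1 OUR CONTRIBUTIONS

Let parent $i$ have correlation $\rho_i$ with its intervened variable. Suppose the learner observes a variable between the two whose correlation with the parent is $\sigma_i\in[\rho_i,1]$. An observed parent has $\sigma_i=1$, and a hidden parent has $\sigma_i=\rho_i$. Define

$$
B(\rho,\sigma)=\int_0^1\frac{\rho^2\,dw}{\Big(1+\sqrt{1-\rho^2(1-w^2)}\Big)\sqrt{w^2+\sigma^4(1-w^2)}},
\qquad \Gamma=\sum_{i=1}^nB(\rho_i,\sigma_i). \tag{1}
$$

We prove that **the learning time is $e^{\Gamma+o(n)}$**. Above this horizon, a simple algorithm has regret $o(T)$ (Theorem 1). Below it, every algorithm has worst-case regret $(1-o(1))T$ (Theorem 2).

The endpoint $B(\rho,1)$ is the Shannon capacity of the binary symmetric channel. For weak interventions, hiding the parents raises the learning time to a power of about $\log(2/\rho^2)$ (Theorem 3). No fixed polynomial therefore bounds the hidden learning time in terms of the observed one.

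### 1.2 RELATED WORK

Lattimore et al. (2016) introduced the causal bandit model used here and analyzed truncated importance sampling. For an observed separator with values in $\mathcal Z$, Lu et al. (2020) obtained cumulative regret $\tilde O(\sqrt{|\mathcal Z|T})$. Liu et al. (2024) replaced $|\mathcal Z|$ by the rank of the action-to-separator matrix. Drazkowski et al. (2027) obtained $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$ for an action set $\mathcal A$, which is optimal for the worst matrix.

The closest work is Eldowa et al. (2024). They bound regret by the chi-squared capacity of that matrix, and show on a different family of matrices that reward-only feedback can be harder than mediator feedback. On our graph their capacity is at least $\prod_i(1+\rho_i^2/\sigma_i^2)-1$. For hidden parents, all these bounds are thus vacuous until $T$ is of order $2^n$. General variational bounds for structured bandits (Foster et al., 2021) apply here, but do not evaluate the exponent.

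Several of our ideas come from elsewhere. The observed case reflects the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee and Diaconis, 2018), so our main contribution is the case $\sigma<1$. Pairing a linear estimator with a dual hard instance follows Donoho (1994). Polyanskiy et al. (2017) used this pairing, with a reduction to Hamming weights, for population recovery.

Diagonalizing a kernel through a commuting tridiagonal matrix follows Slepian (1978); see Casper and Zurrián (2024) for the Pascal matrix. Up to scaling and shift, our tridiagonal matrix is Slepian's, with the cosine of the bandwidth continued outside $[-1,1]$. We prove the identities and asymptotics that we need directly.

## 2 PROBLEM SETUP

The graph consists of $n$ independent chains $X_i\to M_i\to W_i$, and each $W_i$ points to $Y$. Both $M_i$ and $W_i$ take values in $\{-1,1\}$. The following mechanisms are known, with $\kappa_i,\sigma_i\in[0,1]$:

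- The interventions $\mathrm{do}(X_i=\pm1)$ give $\mathbb E M_i=\pm\kappa_i$. Finitely many other choices, including no intervention, are allowed if they give a mean in $[-\kappa_i,\kappa_i]$.
- The parent $W_i$ is $M_i$ with its sign flipped independently with probability $(1-\sigma_i)/2$.

Put $\rho_i=\kappa_i\sigma_i$ and $\Omega=\{-1,1\}^n$. The reward is $Y=g(W)+\xi$, where $g:\Omega\to[0,1]$ is unknown and $\xi$ is conditionally centered and 1-subgaussian.

In round $t$, the learner selects an action $a_t$, consisting of one choice for each chain. It observes $M_{(t)}\in\Omega$ and $Y_t$. With $\mu_a=\mathbb E[Y\mid a]$, the regret is $R_T=\sum_{t\le T}(\max_a\mu_a-\mu_{a_t})$. The mean reward is multilinear in the means of the $M_i$, so some action $\mathrm{do}(X=x)$ with $x\in\Omega$ is optimal.

**Observed and hidden parents:** Consider an edge $X_i\to W_i$ whose extreme conditional means are $\pm\rho_i$. If $W_i$ is observed, take $\sigma_i=1$. If it is hidden, insert a fictitious $M_i$ with $\kappa_i=1$ and $\sigma_i=\rho_i$. Our algorithm only plays $X_i=\pm1$, in which case this $M_i$ equals $X_i$. Our lower bound holds even when $M_i$ is revealed. Both results therefore apply to reward-only feedback.

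**Notation:** Logarithms are natural, and products and quotients of vectors are coordinatewise. Inner products and norms of functions on $\Omega$ use the uniform probability measure. For $\alpha\in[0,1]^n$, let

$$
p_\alpha(z)=\prod_i(1+\alpha_iz_i),\qquad (N_\alpha f)(x)=2^{-n}\sum_z p_\alpha(xz)f(z).
$$

The noise operator $N_\alpha$ is self-adjoint, commutes with shifts, contracts $L_1$ and $L_2$, and preserves averages and pointwise bounds. Also $N_\alpha N_\beta=N_{\alpha\beta}$ and $N_\alpha p_\beta=p_{\alpha\beta}$. In this notation, $\mu_x=(N_\rho g)(x)$ and $\mathbb E[Y\mid M]=(N_\sigma g)(M)$.

## 3 CAUSAL BANDIT ALGORITHM

Under uniform exploration we estimate $\mu_x$ by $h(xM)Y$, for a function $h$ that we call a *filter*. The bias is at most $\|N_\sigma h-p_\rho\|_1$, and the variance is at most $2\|h\|_2^2$. Ordinary importance sampling takes $h=p_\kappa$. We allow a small bias and signed weights, and minimize $\|h\|_2$.

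> **Algorithm 1: Causal Filtering (C-FIL)**
>
> **Input:** horizon $T$, mechanisms $\kappa,\sigma$, tolerance $\delta\in(0,1)$.
>
> 1. Let $h$ minimize $\|h\|_2$ subject to $\|N_\sigma h-p_\rho\|_1\le\delta$.
> 2. Play independent uniform actions from $\Omega$ for $8n+1$ batches of $m=\lceil16\|h\|_2^2/\delta^2\rceil$ rounds each.
> 3. For each $x\in\Omega$, let $\hat\mu_x$ be the median of the batch averages of $h(xM_{(t)})Y_t$.
> 4. Play a maximizer of $\hat\mu_x$ in all remaining rounds.

Step 3 is the standard median-of-means estimator.

**Theorem 1 (Regret Bound for C-FIL).** For every $\varepsilon\in(0,1)$ there is $n_0(\varepsilon)$ such that the following holds for all $n\ge n_0$ and all $\kappa,\sigma\in[0,1]^n$. If $T\ge e^{\Gamma+\varepsilon n}$, then Algorithm 1 with $\delta=\varepsilon/6$ satisfies, on every instance,

$$\mathbb E[R_T]\le\varepsilon T.$$

## 4 LOWER BOUND FOR ALL METHODS

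No adaptive method learns at a smaller exponent.

**Theorem 2 (Lower Bound).** For every $\varepsilon\in(0,1)$ there is $n_0(\varepsilon)$ such that the following holds for all $n\ge n_0$ and all $\kappa,\sigma\in[0,1]^n$. If $1\le T\le e^{\Gamma-\varepsilon n}$, then every policy has an instance with Bernoulli rewards on which

$$\mathbb E[R_T]\ge(1-\varepsilon)T.$$

The proof plants a random shift of a function $f$, which we call a *needle*. A needle makes one action nearly perfect while barely changing the mean reward at a typical value of $M$. Both theorems rest on the next lemma.

**Lemma 1 (Filters and Needles).** For every $\delta\in(0,1)$, all $n\ge n_0(\delta)$ and all $\kappa,\sigma\in[0,1]^n$, there are $h,f:\Omega\to\mathbb R$ such that

$$
\|N_\sigma h-p_\rho\|_1\le\delta,\qquad \|h\|_2^2\le e^{\Gamma+\delta n}, \tag{2}
$$

$$
-\delta\le f\le1+\delta,\qquad \langle p_\rho,f\rangle\ge1-\delta,\qquad \|N_\sigma f\|_2^2\le e^{-\Gamma+\delta n}. \tag{3}
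$$

We outline the construction for identical chains. On functions of Hamming weight, $\|N_\sigma f\|_2^2$ is a quadratic form with an $(n+1)\times(n+1)$ matrix $K$. This matrix commutes with a tridiagonal matrix $L$. Slowly varying vectors concentrated near weight $n(1-\rho)/2$ are approximate eigenvectors of $L$. On the corresponding spectral window, every eigenvalue of $K$ equals $e^{-nB(\rho,\sigma)+o(n)}$. Projecting onto this one window produces both $h$ and $f$, which is why the bounds match.

## 5 COMPARISON OF FEEDBACK MODELS

Write $C(\rho)=\frac{1+\rho}2\log(1+\rho)+\frac{1-\rho}2\log(1-\rho)$ for the Shannon capacity of the binary symmetric channel with correlation $\rho$.

**Theorem 3 (Value of Observation).**

1. $B(\rho,1)=C(\rho)$ for $0\le\rho\le1$.
2. If $0<\rho\le\sigma<1$, then $C(\rho)<B(\rho,\sigma)<C(\rho/\sigma)$. In particular, $B(\rho,\rho)<\log2$.
3. As $\rho\to0$, $\;B(\rho,\rho)/C(\rho)=(1+O(\rho^2))\log(2/\rho^2)$.

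By part 1, $C(\kappa)$ is the optimal exponent when $M$ is treated as an arbitrary separator. Part 2 shows that knowing the unobserved mechanism $M\to W$ saves a further exponential factor. Jensen's inequality gives $C(\kappa)\le\log(1+\kappa^2)$, strictly for $0<\kappa<1$. For identical chains, our exponent therefore improves on the chi-squared bound unless $\kappa=0$ or $\kappa=\sigma=1$.

The table lists the base $b$ of the learning time $b^{n+o(n)}$ for identical chains. The exact bases come from numerical evaluation of (1), not from simulation.

| $\rho$ | 0.2 | 0.4 | 0.6 | 0.9 |
|---|---|---|---|---|
| Observed, chi-squared bound (at least) | 1.04 | 1.16 | 1.36 | 1.81 |
| **Observed, exact** | **1.02** | **1.09** | **1.21** | **1.64** |
| Hidden, bounds in Section 1.2 | 2 | 2 | 2 | 2 |
| **Hidden, exact** | **1.08** | **1.24** | **1.42** | **1.77** |

Three of the four mechanisms in the first simulation of Lu et al. (2020) have our form, with $\rho=0.6$, $0.6$ and $0.2$.

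Since $\Gamma$ is additive, revealing parent $i$ lowers it by $B(\rho_i,\rho_i)-C(\rho_i)$, whichever other parents are observed. A learner that can measure only some parents minimizes $\Gamma$ by choosing those with the largest such difference. These need not be the least controllable parents, since the difference vanishes at both $\rho_i=0$ and $\rho_i=1$.

## 6 DISCUSSION & FUTURE WORK

We determined the exponent of the learning time on parallel binary chains, for every position of the observed variable along each chain. The results are statistical, and we make no claim of computational efficiency.

**Other mechanisms:** Our commutation identity uses binary symmetric noise. We do not know the hidden-parent exponent for asymmetric mechanisms or larger alphabets.

**Beyond the threshold:** Our theorems locate the horizon at which regret becomes $o(T)$. They do not determine how fast the minimax value of $\mathbb E[R_T]/T$ decays afterwards.

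## A Proofs of the Theorems

We first prove the three theorems, assuming Lemma 1 for the first two. Sections A.4 to A.6 prove that lemma.

### A.1 Proof of Theorem 1 (C-FIL)

During exploration, $M$ is uniform on $\Omega$. By self-adjointness,

$$
\mathbb E[h(xM)Y]-\mu_x=2^{-n}\sum_z(N_\sigma h-p_\rho)(xz)\,g(z),
$$

which has absolute value at most $\delta$. Since $\mathbb E[Y^2\mid M]\le2$, the variance of $h(xM)Y$ is at most $2\|h\|_2^2$.

By Chebyshev's inequality, a batch average misses its expectation by more than $\delta$ with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $\exp(-2(8n+1)(3/8)^2)\le e^{-2n}$. A union bound shows that, with probability at least $1-e^{-n}$, we have $|\hat\mu_x-\mu_x|\le2\delta$ for all $x$. Hence

$$
\mathbb E[R_T]\le(8n+1)m+(4\delta+e^{-n})T.
$$

By (2), $m\le1+16\delta^{-2}e^{\Gamma+\delta n}$, while $T\ge e^{\Gamma+6\delta n}$ and $\Gamma\ge0$. For $n$ large in terms of $\delta$, the right side is at most $6\delta T=\varepsilon T$. ∎

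### A.2 Proof of Theorem 2

Let $\delta=\varepsilon/7$, take $f$ from (3), and put $U=\|N_\sigma f\|_2^2$. Then $U\le TU\le e^{-6\delta n}$. For $x\in\Omega$, consider Bernoulli rewards with mean

$$g_x(z)=2\delta+(1-4\delta)f(xz)\in[\delta,1-\delta].$$

Let $P_x$ be the law of the history under $g_x$, and let $P_0$ be its law under the constant mean $2\delta$. The conditional laws of the actions and of the $M_{(t)}$ are the same in all these instances. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give

$$
\mathrm{KL}(P_0\|P_x)\le\frac2\delta\sum_{t=1}^T\mathbb E_0\big[(N_\sigma f)(xM_{(t)})^2\big].
$$

The average of the right side over $x$ is $2TU/\delta$. By the Pinsker and Jensen inequalities, the average total variation distance between $P_0$ and $P_x$ is at most $\sqrt{TU/\delta}$.

Let $\mu^x_a$ be the mean of action $a$ under $g_x$. For every fixed $a$,

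$$
2^{-n}\sum_x\mu_a^x=2\delta+(1-4\delta)\langle 1,N_\sigma f\rangle\le2\delta+\sqrt U.
$$

The statistic $T^{-1}\sum_t\mu^x_{a_t}$ lies in $[0,1]$, so changing measure from $P_0$ to $P_x$ gives

$$
2^{-n}\sum_x\mathbb E_x\Big[\frac1T\sum_t\mu^x_{a_t}\Big]\le2\delta+\sqrt U+\sqrt{TU/\delta}\le4\delta
$$

for large $n$. On the other hand, $\mu^x_x=2\delta+(1-4\delta)\langle p_\rho,f\rangle\ge1-3\delta$. Some $x$ therefore has expected regret at least $(1-7\delta)T$. ∎

### A.3 Proof of Theorem 3

At $\sigma=1$, the integrand in (1) equals $\big(1-\sqrt{1-\rho^2(1-w^2)}\big)/(1-w^2)$. For $\rho<1$, this gives

$$
\partial_\rho B(\rho,1)=\int_0^1\frac{\rho\,dw}{\sqrt{1-\rho^2+\rho^2w^2}}=\operatorname{artanh}\rho=C'(\rho).
$$

Both functions vanish at $0$ and are continuous on $[0,1]$, which proves part 1.

Put $u=\sqrt{w^2+\sigma^4(1-w^2)}$ and $\kappa=\rho/\sigma$. For $\sigma<1$ and $0<w<1$ we have $\sigma^2<u<1$, so $\rho^2<\rho^2/u<\kappa^2$. Since also $\rho\le\kappa$, comparing integrands gives $B(\rho,1)<B(\rho,\sigma)<B(\kappa,1)$. This is part 2.

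For part 3, the first factor in the denominator of (1) is $2+O(\rho^2)$, uniformly in $w$. At $\sigma=\rho$,

$$
\int_0^1\frac{dw}u=\frac{\operatorname{arcosh}(\rho^{-2})}{\sqrt{1-\rho^4}}=(1+O(\rho^4))\log\frac2{\rho^2}.
$$

Finally, $C(\rho)=(1+O(\rho^2))\rho^2/2$. ∎

### A.4 The Spectrum of the Weight Matrix

Fix scalars $0<\rho\le\sigma<1$, shared by all chains, and let $n\ge2$. Set

$$
r=\frac{1-\sigma^2}{1+\sigma^2},\qquad D=r+\frac1r,\qquad p=\frac{1-\rho}2,\qquad
\theta=p(1-p)(D+2)=\frac{1-\rho^2}{1-\sigma^4}.
$$

Let $\mathrm{wt}(z)$ count the entries of $z$ equal to $-1$. For $a=(a_0,\dots,a_n)$, write $\tilde a(z)=a_{\mathrm{wt}(z)}$. Define the symmetric positive semidefinite matrix $K$ by

$$a^\top Ka'=\langle N_\sigma\tilde a,N_\sigma\tilde a'\rangle=\langle\tilde a,N_{\sigma^2}\tilde a'\rangle.$$

Thus $K$ is the joint law of the weights of two uniform strings with correlation $\sigma^2$. By independence of the coordinates,

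$$
\sum_{v,v'}K_{vv'}x^vy^{v'}=c^nF^n,\qquad c=\frac{1+\sigma^2}4,\quad F=1+r(x+y)+xy. \tag{4}
$$

Define the symmetric tridiagonal matrix $L$ by

$$
(La)_v=v(n-v+1)a_{v-1}+Dv(n-v)a_v+(v+1)(n-v)a_{v+1}.
$$

**Lemma 2.** $LK=KL$.

*Proof.* Let $q(x)=x^2+Dx+1$. Checking on monomials shows that $L$ acts on generating functions $\sum_va_vx^v$ as

$$
\mathcal L_x=-xq(x)\partial_x^2+\big[(n-1)q(x)+1-x^2\big]\partial_x+nx. \tag{5}
$$

We have $\partial_xF=r+y$, $\;F-x(r+y)=1+ry$, and $(r+y)(1+ry)=rq(y)$. Therefore

$$
\mathcal L_xF^n=nF^{n-2}\big[(n-1)r\,q(x)q(y)+F\cdot(r+x+y+rxy)\big].
$$

This is symmetric in $x$ and $y$. By (4), $LK=(LK)^\top=KL$. ∎

The entries of $L$ adjacent to the diagonal are nonzero, so an eigenvector is determined by its eigenvalue and its entry $a_0$. The eigenspaces are thus one-dimensional, and every eigenvector has $a_0\ne0$. By Lemma 2, every eigenvector of $L$ is also an eigenvector of $K$.

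**Lemma 3.** Let $a$ be an eigenvector of $L$ with eigenvalue $n^2\theta_n$, and let $Ka=\lambda a$. Along any sequence with $n\to\infty$ and $\theta_n\to\theta$,

$$-\tfrac1n\log\lambda\to B(\rho,\sigma).$$

*Proof.* We use a WKB argument in Riccati form. Normalize $a_0=1$, and take $n$ large enough that $\theta_n>0$.

**Step 1: a formula for $\lambda$.** By (4),

$$
\lambda\sum_va_vx^v=c^n\sum_va_v\binom nv(r+x)^v(1+rx)^{n-v}.
$$

Put $H(t)=\sum_va_v(-t)^v$, so that $H(0)=1$. At $x=-r$, only the term $v=0$ survives on the right. Hence

$$
\lambda H(r)=\big(c(1-r^2)\big)^n=\Big(\frac{\sigma^2}{1+\sigma^2}\Big)^n. \tag{6}
$$

Since $\lambda\ge0$, both $\lambda$ and $H(r)$ are positive.

Let $Q(t)=q(-t)=(r-t)(r^{-1}-t)$ and $b(t)=(n-1)Q(t)+1-t^2$. By (5),

$$
tQH''-bH'=(n^2\theta_n+nt)H. \tag{7}
$$

At $t=r$, this gives $H'(r)<0$. Suppose $H'$ had a zero in $(0,r)$, and let $t_0$ be the largest. Then $H(t_0)>H(r)>0$, so (7) gives $H''(t_0)>0$. This contradicts $H'<0$ on $(t_0,r]$.

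Thus $H$ is positive and decreasing on $[0,r]$, and $\phi=-H'/(nH)$ is smooth and nonnegative there. Equations (6) and (7) become

$$
-\frac1n\log\lambda=\log\frac{1+\sigma^2}{\sigma^2}-\int_0^r\phi\,dt, \tag{8}
$$

$$
\frac{tQ}n\phi'=tQ\phi^2+\frac bn\phi-\theta_n-\frac tn. \tag{9}
$$

**Step 2: an integrable bound.** We claim that $\phi<\bar\phi:=A/\sqrt Q$ on $[0,r)$, for a constant $A\ge1$ independent of $n$.

For each $n$, the inequality holds near $r$, where $\bar\phi$ diverges. If it fails somewhere, let $t$ be the last point where it fails. At that point, $\phi=\bar\phi$ and $\phi'\le\bar\phi'$. Since $-tQ'=1-t^2-Q$,

$$
tQ\bar\phi'=\tfrac12(1-t^2-Q)\bar\phi\le(1-t^2)\bar\phi.
$$

Substituting into (9) gives

$$tA^2+\frac{n-1}nA\sqrt{Q(t)}\le\theta_n+1.$$

The left side is at least $\frac A2\min_{[0,r]}(t+\sqrt Q)$, and this minimum is positive. Since $\theta_n$ is bounded, a large enough $A$ gives a contradiction.

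**Step 3: convergence.** The positive solution of $tQ\phi_*^2+Q\phi_*=\theta$ is

$$
\phi_*(t)=\frac{\sqrt{1+4\theta t/Q(t)}-1}{2t}.
$$

It is integrable on $(0,r)$. Fix $\eta\in(0,r/2)$. On $[\eta,r-\eta]$, Step 2 bounds $\phi$ uniformly in $n$, and $b/n=Q+O(1/n)$. Dividing (9) by $tQ$, we find that $e=\phi-\phi_*$ satisfies

$$
\frac{e'}n=e\,\Big(\phi+\phi_*+\frac1t\Big)+o(1)
$$

uniformly on this interval. The factor in parentheses is at least $1$. Multiplying by the sign of $e$ gives $|e|\le|e|'/n+o(1)$ almost everywhere, and so

$$\int_\eta^{r-\eta}|e|\,dt\le\frac{|e(r-\eta)|}n+o(1)\to0.$$

By Step 2, the contribution of the two end intervals tends to zero with $\eta$, uniformly in $n$. Hence $\int_0^r\phi\to\int_0^r\phi_*$.

**Step 4: evaluation.** Substitute $t=(1-u)/(1+u)$ with $u=\sqrt{w^2+\sigma^4(1-w^2)}$. As $w$ runs from $0$ to $1$, $t$ runs from $r$ to $0$, and

$$
\frac Qt=\frac{4w^2}{(1-\sigma^4)(1-w^2)},\qquad-\frac{dt}{2t}=\frac{w\,dw}{u(1-w^2)}.
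$$

It follows that

$$
\int_0^r\phi_*\,dt=\int_0^1\frac{\sqrt{1-\rho^2(1-w^2)}-w}{u(1-w^2)}\,dw=\int_0^1\frac{dw}{u(1+w)}-B(\rho,\sigma).
$$

The function $1/(u(1+w))$ has antiderivative $\log\frac{u+w}{1+u}$, so its integral is $\log\frac{1+\sigma^2}{\sigma^2}$. Substituting into (8) completes the proof. ∎

### A.5 Proof of Lemma 1 for Identical Chains

Fix scalars $0\le\rho\le\sigma\le1$ and write $B=B(\rho,\sigma)$. In this subsection, constants and $n_0$ may depend on $\rho$ and $\sigma$.

If $\rho=0$, take $h=f=1$. If $\rho=1$, then $B=\log2$, and we take $h=p_1$ and $f=2^{-n}p_1$. Now assume $0<\rho<1$. With $p=(1-\rho)/2$ and $s=n^{3/5}$, define

$$
\beta_v=\binom nvp^v(1-p)^{n-v},\qquad\chi_v=\max\{0,\,1-|v-pn|/s\}.
$$

Write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the unnormalized norms on $\mathbb R^{n+1}$.

**Claim 1.** There is an orthogonal projection $\Pi$ commuting with $K$ such that:

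- all eigenvalues of $K$ on its range equal $e^{-nB+o(n)}$, uniformly;
- $|\Pi\beta-\beta|_1\to0$ and $|\Pi\chi-\chi|_\infty\to0$.

*Proof.* If $\sigma=1$, then $K$, defined as in A.4, is diagonal with entries $2^{-n}\binom nv$. Let $\Pi$ keep the coordinates with $|v-pn|\le s$. The eigenvalue statement follows from Stirling's formula and Theorem 3(1). Also $\Pi\chi=\chi$, and Chebyshev's inequality gives $|\Pi\beta-\beta|_1\to0$.

If $\sigma<1$, put $\Delta=L/n^2-\theta I$. Let $\Pi$ be the spectral projection of $\Delta$ onto $[-n^{-1/20},n^{-1/20}]$. Lemma 3 applies to every sequence of eigenvalues in these windows, which gives the uniform eigenvalue statement. Moreover, every vector $a$ satisfies

$$|a-\Pi a|_2\le n^{1/20}|\Delta a|_2. \tag{10}$$

The ratios of consecutive binomial probabilities give $(L\beta)_v=n^2\psi(v/n)\beta_v$, where

$$
\psi(z)=\frac{1-p}pz^2+Dz(1-z)+\frac p{1-p}(1-z)^2,\qquad\psi(p)=\theta.
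$$

Since $\psi$ is Lipschitz on $[0,1]$ and $|\beta|_\infty=O(n^{-1/2})$,

$$
|\Delta\beta|_2^2\le O(1)\,|\beta|_\infty\sum_v\beta_v(v/n-p)^2=O(n^{-3/2}).
$$

By (10) and Cauchy–Schwarz, $|\Pi\beta-\beta|_1=O(n^{1/2+1/20-3/4})\to0$.

The vector $\Delta\chi$ vanishes unless $|v-pn|\le s+1$. In that range,

$$
(\Delta\chi)_v=p(1-p)(\chi_{v-1}-2\chi_v+\chi_{v+1})+O(s/n).
$$

The second difference is $O(1/s)$ and is nonzero for at most six values of $v$. Thus $|\Delta\chi|_2=O(1/s+s^{3/2}/n)=O(n^{-1/10})$. By (10), $|\Pi\chi-\chi|_\infty=O(n^{-1/20})$. ∎

**The filter.** Let $a$ be the vector in the range of $\Pi$ with $Ka=\Pi\beta$, and set $h=N_\sigma\tilde a$. Since $|\Pi\beta|_2\le1$,

$$\|h\|_2^2=a^\top Ka\le e^{nB+o(n)}.$$

Both $N_\sigma h$ and $p_\rho$ are constant on each set $\{\mathrm{wt}=v\}$. Their integrals over this set are $(Ka)_v$ and $\beta_v$, respectively. Hence $\|N_\sigma h-p_\rho\|_1=|\Pi\beta-\beta|_1\to0$, which proves (2).

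**The needle.** Set $f(z)=(\Pi\chi)_{\mathrm{wt}(z)}$. By Claim 1, $-o(1)\le f\le1+o(1)$, and

$$
\langle p_\rho,f\rangle=\beta^\top\Pi\chi\ge1-\frac{\sqrt{np(1-p)}}s-o(1)=1-o(1).
$$

Finally, $\|N_\sigma f\|_2^2=(\Pi\chi)^\top K(\Pi\chi)\le(n+1)e^{-nB+o(n)}$. This proves (3). ∎

### A.6 Proof of Lemma 1 for Arbitrary Chains

We first show how to transfer the constructions between parameters. Write $\rho'=\kappa'\sigma'$, and suppose all its coordinates are positive.

*If $\kappa\le\kappa'$ and $\sigma\le\sigma'$*, let $h'$ be a filter for the primed parameters, and set $h=N_{\kappa/\kappa'}h'$. Then $\|h\|_2\le\|h'\|_2$. The error does not increase either, because

$$N_\sigma h-p_\rho=N_{\rho/\rho'}(N_{\sigma'}h'-p_{\rho'}).$$

*If $\kappa\ge\kappa'$ and $\sigma\ge\sigma'$*, let $f'$ be a needle for the primed parameters, and set $f=N_{\rho'/\rho}f'$. The pointwise bounds persist, and so do the other two bounds, because

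$$\langle p_\rho,f\rangle=\langle p_{\rho'},f'\rangle,\qquad N_\sigma f=N_{\kappa'/\kappa}N_{\sigma'}f'.$$

The integrand defining $B(\kappa\sigma,\sigma)$ lies in $[0,1]$ and is continuous in $(\kappa,\sigma)$ for $w>0$. By dominated convergence, $B(\kappa\sigma,\sigma)$ is continuous on $[0,1]^2$. Divide this square into $S=S(\delta)$ grid cells, on each of which the function varies by at most $\delta/3$. Assign each chain to a cell containing $(\kappa_i,\sigma_i)$.

Choose $\gamma\in(0,\delta/3]$ with $(1+\gamma)^S\le1+\delta$. There are finitely many cell corners. By A.5, there is thus $m_0=m_0(\delta)$ such that (2) and (3) hold with tolerance $\gamma$ at every corner, in every dimension at least $m_0$. We build one filter and one needle on the coordinates of each cell:

- If the cell has at least $m_0$ chains, transfer the filter from its upper right corner and the needle from its lower left corner. When the latter has $\rho'=0$, use the needle $1$.
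- If it has fewer, use the needle $1$ and the filter $p_\kappa$. This filter has zero error and squared norm at most $2^{m_0}$.

Let $h$ and $f$ be the products of these functions over the cells. Expanding the product shows that

$$\|N_\sigma h-p_\rho\|_1\le(1+\gamma)^S-1\le\delta.$$

Each factor of $f$ is pointwise within $\gamma$ of $[0,1]$, so the same expansion gives $-\delta\le f\le1+\delta$. Also $\langle p_\rho,f\rangle\ge(1-\gamma)^S\ge1-S\gamma\ge1-\delta$.

Norms multiply across cells, so

$$
\log\|h\|_2^2\le\Gamma+\tfrac23\delta n+Sm_0,\qquad
\log\|N_\sigma f\|_2^2\le-\Gamma+\tfrac23\delta n+Sm_0.
$$

Both (2) and (3) follow once $n\ge3Sm_0/\delta$, a threshold that depends only on $\delta$. ∎
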